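# Dirty Paper Coding and the Capacity Region of a Gaussian Broadcast Channel with Multi-Layer Messages and One Uncoded Cache

Claude

*Autonomous unpublished manuscript*

**Abstract.** A $K$-user Gaussian broadcast channel (BC) delivers content from a library of $N\ge K$ layered files, and the $k$-th weakest user receives the first $k$ layers of its request. Since the channel is degraded, dirty paper coding (DPC) brings no gain without caches. We ask whether a cache makes it necessary, and whether it is then sufficient. When the whole cache capacity is given to one user and the placement is uncoded, we determine the capacity region for every $K$, every cache size and all noise variances. It is achieved by an array of dirty paper precoders tuned to virtual noise levels. We obtain it from the capacity region of the $K$-receiver Gaussian BC with private messages in which one receiver knows parts of the other messages. For $K\ge3$ and distinct noise variances, we then consider a total cache constraint with arbitrary allocation and placement. We exhibit boundary points of the capacity region that DPC achieves and superposition of independent Gaussian codewords does not.

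## I. Introduction

Coded caching [1] uses content stored at the receivers to serve several requests with one transmission. Over a noisy BC, the cache of a weak user also allows data for stronger users to be piggybacked on its codeword [2], [3]. Mohammadi Amiri and Gündüz [4] introduced a Gaussian model in which stronger users receive more layers of their files. They compared time-division, superposition and dirty paper schemes, and found numerically that the last is the best of the three for some rate tuples.

This raises a question, because superposition coding is optimal for the same channel without caches. The advantage observed in [4] disappears if the superposed codewords are decoded jointly (Remark 3). *Is DPC ever needed in this model, and can it achieve the capacity region?*

With uncoded placement, delivery is a broadcast problem with receiver message side information. Its capacity region is known for two Gaussian receivers [5], [6]. For three receivers, a constant-gap result is given in [7], and DPC is used in [8], [9]. The bounds of [8] meet in 52 of the 64 configurations with one message per receiver. They do not meet when the only side information is that the weakest receiver knows the message of the strongest. For $K$ users with equal rates, it is shown in [3] that a small cache budget should go to the weakest user, and that superposition piggyback coding is then optimal.

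In this work we solve the single-cache problem under uncoded placement for any number of users and any cache size. We also show that the cache threshold of [3] is the limit of Gaussian superposition coding, and that DPC goes beyond it by a factor that can approach $K-1$.

The scheme combines piggyback coding [2], [3] with DPC [10]. As in [4], [8], [9], some receivers decode an interfering signal while the transmitter cancels it for others. The converse uses Costa's entropy power inequality [11] and auxiliary noisy observations, an idea due to Ozarow [12] (see also [13]). The new step is a fixed-point construction of a two-dimensional ordered array of such observations that makes all the bounds tight simultaneously.

*Notations:* We write $C(x)=\frac12\log_2(1+x)$, $[i:j]=\{i,\dots,j\}$, $[j]=[1:j]$ and $V^j=(V_1,\dots,V_j)$. The unit point mass at $s$ is $\langle s\rangle$, and $1/\infty=0$.

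## II. System Model and Preliminaries

We use the model of [4]. There are $N\ge K$ independent files, each made of $K$ independent uniform layers. User $k$ requests the first $k$ layers of one file. Their total rate is $R_k$, so $0\le R_1\le\dots\le R_K$. Before the demands are known, user $k$ stores a function $\Gamma_k$ of the library of at most $nM_k$ bits. The placement is *uncoded* if each $\Gamma_k$ is a fixed set of library bits.

The input $X\in\mathbb R^n$ has power at most $P$. Let $Y(s)=X+\sqrt s\,Z$ with $Z$ standard Gaussian. User $k$ observes $Y(\sigma_k^2)$, where $\sigma_1^2\ge\dots\ge\sigma_K^2>0$. The region $\mathcal C(P,M)$ is the closure of the set of rate tuples that can be delivered reliably for all demands with $\sum_kM_k\le M$. We put $m=M/N$.

### A. One receiver with side information

Fix a user $u<K$ and let $J=K-u$. We call user $u+k$ *receiver $k$*, and write $s_k=\sigma_{u+k}^2$ for $k\in[1-u:J]$. The *side information problem* has the following independent uniform messages:

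- Receiver $0$ wants $W_0$, of rate $a$.
- Receiver $k<0$ wants a message of rate $b_k$.
- Receiver $k>0$ wants $W_k^b$ and $W_k^c$, of rates $b_k$ and $c_k$.

Receiver $0$ knows $W_1^c,\dots,W_J^c$ and may know any parts of the messages of the receivers $k<0$. No other receiver has side information. Common randomness is allowed. The capacity region is convex by time-sharing.

A *configuration* consists of powers and tunings.

The *outer powers* $\pi_k\ge0$, $k\ne0$, and the *inner powers* $\alpha_k,\beta_k\ge0$, $k\in[J]$, sum to $P$. For some $r\in[J]$ they satisfy

$$\pi_k=0\ \text{ for }k>r,\qquad \alpha_k=\beta_k=0\ \text{ for }k<r.\tag{1}$$

The *tunings* are numbers $s_{i,j}$, $1\le i<j\le J$. Together with $s_{0,j}=s_0$ and $s_{k,k}=s_k$, they form an array that is nonincreasing in $i$ and nondecreasing in $j$. We also set $s_{i,J+1}=\infty$.

A configuration determines numbers $q_{i,j}$, $0\le i\le j\le J$. We start from

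$$q_{0,j}=\sum_{l>j}\alpha_l+\sum_l\beta_l,\qquad q_{i,J}=\sum_{l>i}\beta_l .$$

For $i=1,\dots,J-1$ and $j=J,\dots,i+1$, put

$$x=q_{i-1,j-1}-q_{i-1,j},\qquad y=q_{i-1,j}-q_{i,j},\qquad z=q_{i,j}+s_{i,j},$$

and define

$$q_{i,j-1}=q_{i,j}+\frac{xz^2}{(y+z)^2+xy},\qquad \psi_{i,j}=C\Big(\frac{xy}{(y+z)^2}\Big).\tag{2}$$

By induction, $q_{i,j-1}-q_{i,j}\ge0$ with equality exactly when $\alpha_j=0$, and $q_{i-1,j}-q_{i,j}\ge0$ with equality exactly when $\beta_i=0$.

Let $L_{i,j}(s)=C(q_{i,j}/s)$. Since $q_{i,j-1}+s_{i,j}=z(y+z)(x+y+z)/((y+z)^2+xy)$, we have

$$\psi_{i,j}=(L_{i-1,j-1}+L_{i,j}-L_{i-1,j}-L_{i,j-1})(s_{i,j}).\tag{3}$$

The rates of the configuration are

$$\begin{aligned}
T_k&=C\Big(\frac{\pi_k}{s_k+q_{0,0}+\sum_{l>k}\pi_l}\Big),&&k\ne0,\\
A_k&=(L_{0,k-1}-L_{0,k})(s_0),&&k\in[J],\\
B_k&=(L_{k-1,k}-L_{k,k})(s_k)-\sum_{j>k}\psi_{k,j},&&k\in[J],\\
G_k&=(L_{k-1,k-1}-L_{k-1,k})(s_k)+\sum_{1\le i<k}\psi_{i,k}-A_k,&&k\in[J].
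\end{aligned}\tag{4}$$

Here $\pi_0=0$. These rates are continuous in the powers, tunings and noise variances. Substituting (3) gives

$$\begin{aligned}
B_k&=\sum_{j=k}^J\big[(L_{k-1,j}-L_{k,j})(s_{k,j})-(L_{k-1,j}-L_{k,j})(s_{k,j+1})\big],\\
G_k&=\sum_{i=0}^{k-1}\big[(L_{i,k-1}-L_{i,k})(s_{i+1,k})-(L_{i,k-1}-L_{i,k})(s_{i,k})\big].
\end{aligned}$$

Every bracket is nonnegative. Hence $B_k,G_k\ge0$, and $B_k>0$ if $\beta_k>0$.

### B. Gaussian superposition schemes

A *Gaussian superposition scheme* may use any cache allocation and placement. For each demand, it forms finitely many packets $\Phi_p$, which are arbitrary functions of the library, and divides the block into slots. In each slot it sends a sum of codewords, one per packet, from independent Gaussian codebooks. Powers may vary across slots, subject to the average constraint.

User $k$ jointly decodes a set $\mathcal D_k$ of packets which, with $\Gamma_k$, determine its request. It treats the other packets as noise. The scheme must satisfy the usual joint decoding conditions

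$$\frac1nH(\Phi_{\mathcal L}\mid\Phi_{\mathcal D_k\setminus\mathcal L},\Gamma_k)\le \mathbb E\,C\Big(\frac{\mathsf P(\mathcal L)}{\mathsf P(\mathcal D_k^c)+\sigma_k^2}\Big),\qquad \mathcal L\subseteq\mathcal D_k,\tag{5}$$

where $\mathsf P(\cdot)$ is the total power of a set of packets and $\mathbb E$ averages over time. This class contains the time-division and superposition schemes of [4], and both schemes of [3] with Gaussian inputs.

## III. Main Results

**Proposition 1.** *A nonnegative rate tuple is in the capacity region of the side information problem if and only if some configuration satisfies $b_k\le T_k$ for $k<0$, and*

$$a\le\sum_{j=1}^JA_j,\qquad b_k\le T_k+B_k,\qquad b_k+c_k\le T_k+B_k+G_k,\quad k\in[J].$$

**Theorem 1.** *Let $N\ge K$, give the whole cache capacity $M$ to user $u<K$, and let the placement be uncoded. A tuple $0\le R_1\le\dots\le R_K$ is in the resulting capacity region if and only if some configuration satisfies*

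$$\begin{aligned}
R_{u+k}&\le T_k,&&k<0,\\
R_u&\le m+\sum_{j=1}^JA_j,\\
R_{u+k}&\le T_k+B_k+\min\{m,G_k\},&&k\in[J].
\end{aligned}\tag{6}$$

**Remark 1.** The case $u=K$ is elementary. Lemma 2 below, applied to the messages in their natural order, shows that side information at the strongest receiver is useless. An uncoded cache then only reduces the rate to be sent to user $K$ by $m$.

We now return to $\mathcal C(P,M)$. Assume $\sigma_1^2>\dots>\sigma_K^2$, and fix $P=Q_0>Q_1>\dots>Q_K=0$ such that

$$\rho_k=C\Big(\frac{Q_{k-1}-Q_k}{Q_k+\sigma_k^2}\Big)$$

is nondecreasing in $k$. Define

$$\delta_k=C\Big(\frac{P-Q_1}{Q_1+\sigma_k^2}\Big)-\rho_1,\qquad m_{\rm S}=\frac{\delta_2}{K-1},\qquad m_{\rm D}=\Big(\sum_{k=2}^K\frac1{\delta_k}\Big)^{-1}.$$

Since $0<\delta_2<\dots<\delta_K$, we have $m_{\rm S}<m_{\rm D}$ for $K\ge3$.

**Theorem 2.** *Let $N\ge K\ge3$, let the noise variances be distinct, and put $\mathbf R^*=(\rho_1+m,\dots,\rho_K+m)$.*

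*(a) If $m\le m_{\rm D}$, DPC achieves $\mathbf R^*$, and $\mathbf R^*$ maximizes a positively weighted sum rate over $\mathcal C(P,M)$.*

*(b) If $m>m_{\rm S}$, no sequence of Gaussian superposition schemes approaches $\mathbf R^*$.*

*(c) With uncoded placement and arbitrary cache allocation, $\mathbf R^*$ is achievable if and only if it satisfies (6) for $u=1$ and some configuration.*

**Remark 2.** For equal rates, $Nm_{\rm S}$ is the threshold $\mathsf M_1^{\rm single}$ of [3, Eq. (25)]. In that case $m_{\rm D}/m_{\rm S}\to K-1$ as $\sigma_2^2\uparrow\sigma_1^2$ with the other variances fixed. For the channel used in [4], with $K=N=4$, $P=2$ and $\sigma_k^2=5-k$, equal rates give $Nm_{\rm S}\approx0.033$ and $Nm_{\rm D}\approx0.063$.

**Remark 3.** The dirty paper scheme of [4] is dominated by a Gaussian superposition scheme. In a slot whose weakest user is $l$, it gives user $k$ the rate $C(\alpha P/\sigma_k^2)$ in a first XOR packet. If $k>l$, it also gives $C((1-\alpha)P/(\alpha P+\sigma_k^2))$ in a second one.

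Put $p=(1-\alpha)P\sigma_l^2/(\alpha P+\sigma_l^2)$. Send the first XOR with power $P-p$, and the pair of XORs with power $p$. User $l$ keeps its rate. For $k>l$, the two rates sum to $C(P/\sigma_k^2)$ and the second is at most $C(p/\sigma_k^2)$. Thus (5) holds.

## IV. Achievable Scheme

### A. Achievability in Proposition 1

Fix a configuration. The receivers in $[1:r-1]$ have no inner power, so their rows and columns only repeat entries of $(q_{i,j})$. We remove them from the array, keep their outer layers, and relabel so that $r=1$. By continuity, we may take all remaining inner powers to be positive.

**Auxiliary variables:** Let $S$ be the sum of independent Gaussian outer layers of powers $\pi_k$. Let

$$X=S+X',\qquad X'=\sum_jV_j+\sum_iE_i,$$

where $V_j\sim\mathcal N(0,\alpha_j)$ and $E_i\sim\mathcal N(0,\beta_i)$ are independent of each other and of $S$. We construct linear spaces $\mathcal H_{i,j}$ of Gaussian variables with $\operatorname{Var}(X'\mid\mathcal H_{i,j})=q_{i,j}$. Start from

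$$\mathcal H_{0,j}=\operatorname{span}(V^j),\qquad \mathcal H_{i,J}=\operatorname{span}(V^J,E^i),$$

and proceed in the order used for (2). At step $(i,j)$, put

$$\xi=\mathbb E[X'\mid\mathcal H_{i-1,j}]-\mathbb E[X'\mid\mathcal H_{i-1,j-1}],\qquad \eta=\mathbb E[X'\mid\mathcal H_{i,j}]-\mathbb E[X'\mid\mathcal H_{i-1,j}].$$

These are independent, with variances $x$ and $y$. Take Costa's auxiliary variable $\zeta=\eta+\frac{y}{y+z}\xi$, and set $\mathcal H_{i,j-1}=\mathcal H_{i-1,j-1}+\operatorname{span}(\zeta)$. Then

$$\operatorname{Var}(\xi+\eta\mid\zeta)=\frac{xz^2}{(y+z)^2+xy},\qquad I(\zeta;\xi)=\psi_{i,j}.$$

So the new space has the required conditional variance, and $\mathcal H_{i,j}=\mathcal H_{i-1,j}+\mathcal H_{i,j-1}$.

Choose $U_i$ with $\mathcal H_{i,i}=\mathcal H_{i-1,i}+\operatorname{span}(U_i)$. By induction, $\mathcal H_{i,j}=\operatorname{span}(U^i,V^j)$. Therefore $I(U_i;V_j\mid U^{i-1},V^{j-1})=\psi_{i,j}$, and $X'$ is a linear function of $(U^J,V^J)$. The chain rule turns (4) into

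$$\begin{aligned}
A_k&=I(V_k;Y(s_0)\mid S,V^{k-1}),\\
A_k+G_k&=I(V_k;Y(s_k),U^{k-1}\mid S,V^{k-1}),\\
B_k&=I(U_k;Y(s_k),S,V^k,U^{k-1})-I(U_k;S,V^J,U^{k-1}).
\end{aligned}\tag{7}$$

Finally, put $\tau_k=\alpha_k/(q_{0,0}+s_0)$ and $\tilde V_k=V_k+\tau_kS$. The variables $\tilde V_k-\tau_kY(s_0)$ are jointly independent of $(S,Y(s_0))$. Hence $S\to Y(s_0)\to\tilde V^J$ is a Markov chain, and

$$I(\tilde V_k;Y(s_0),\tilde V^{k-1})=I(\tilde V_k;S,\tilde V^{k-1})+A_k.\tag{8}$$

**Encoding:** Outer layer $k$ carries data for receiver $k$ at rate $T_k$. The i.i.d. codebook of $\tilde V_k$ has three indices: a part of $W_0$ of rate $A_k$, a part of $W_k^c$ of rate $G_k$, and a bin index of rate $I(\tilde V_k;S,\tilde V^{k-1})$. The codebook of $U_k$ is indexed by data for receiver $k$ of rate $B_k$ and a bin index of rate $I(U_k;S,V^J,U^{k-1})$. We raise the bin rates by a small $\epsilon$, and lower $A_k$, $B_k$ and each positive $T_k$ by $2\epsilon$.

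After the outer layers, the encoder selects $\tilde V_1,\dots,\tilde V_J,U_1,\dots,U_J$ in this order. Each time, it takes the first bin index whose codeword is jointly typical with those already selected. The covering lemma guarantees success with high probability. The encoder then sends the corresponding $X$.

**Decoding:** Receiver $0$ knows each $W_k^c$, so by (8) it can decode $\tilde V_1,\dots,\tilde V_J$ successively.

Every other receiver decodes the outer layers up to its own. By (1), each receiver remaining in the array thereby learns $S$. Receiver $k$ then decodes $\tilde V_1,U_1,\dots,\tilde V_k,U_k$. The last two steps satisfy the packing lemma by (7), and the earlier ones do so by degradedness.

The packing bound also applies within the transmitted bin. Given the encoder's choices, an unselected codeword is independent of the output, and is conditioned at most on an event of probability tending to one. The covering and packing lemmas, and the standard passage to Gaussian alphabets with a power constraint, are in [14, Ch. 3]. Since the rate $T_k+B_k$ can be shared freely between $W_k^b$ and $W_k^c$, achievability follows. ∎

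### B. Achievability in Theorem 1

**Placement phase:** Order the bits of each file by layer. User $u$ stores the first $nm$ bits of every file, or the whole file if it is shorter.

**Delivery phase:** Apply the above code with $b_k=R_{u+k}$ for $k<0$, and

$$a=(R_u-m)^+,\qquad b_k=(R_{u+k}-m)^+,\qquad c_k=\min\{m,R_{u+k}\},\quad k\in[J].$$

Then (6) implies the conditions of Proposition 1. The error probability averaged over the codebooks does not depend on the message values, so repeated demands are covered as well. ∎

## V. Outer Bound

### A. Three lemmas

A *profile* is a function $F(s)=\frac1nI(X;Y(s)\mid\Theta)$, where $(\Theta,X)$ is independent of $Z$. It satisfies $0\le F(s)\le C(P/s)$, and we set $F(\infty)=0$.

**Lemma 1.** *For every profile $F$ and every $q\ge0$, the function $F(s)-C(q/s)$ is concave in $t=1/(q+s)$, for $s\in(0,\infty]$.*

*Proof.* Costa's inequality [11] states that, for any input of finite second moment,

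$$\mathsf N(s)=2^{2h(Y(s))/n}/(2\pi e)$$

is concave in $s>0$. For a fixed value of $\Theta$,

$$2^{2(F(s)-C(q/s))}=t\,\mathsf N(1/t-q).$$

The right side is the perspective of a concave function, so it and its logarithm are concave. Average over $\Theta$, and use continuity at $t=0$. ∎

The next lemma is Bergmans' argument [15].

**Lemma 2.** *Given $\Theta_1,\Theta_2,\dots$, jointly with $X$ independent of $Z$, there are $P=x_0\ge x_1\ge\dots\ge0$ such that*

$$\frac1nI(\Theta_k;Y(\sigma_k^2)\mid\Theta^{k-1})\le C\Big(\frac{x_{k-1}-x_k}{x_k+\sigma_k^2}\Big),$$

*and the profile given $\Theta^k$ is at most $C(x_k/s)$ for $s\le\sigma_k^2$.*

*Proof.* Define $x_k$ by requiring equality in the last bound at $s=\sigma_k^2$. For $q=x_k$, the concave function in Lemma 1 vanishes at $s=\infty$ and $s=\sigma_k^2$. It is therefore nonpositive for $s\le\sigma_k^2$. The mutual information in the statement is a nonnegative difference of consecutive profiles, which gives both its bound and $x_k\le x_{k-1}$. ∎

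**Lemma 3.** *Let $\nu=\nu^+-\nu^-$, where $\nu^\pm$ are finitely supported nonnegative measures on $(0,\infty]$ of equal mass. Suppose that $\nu^-$ is supported on a closed interval $I\ne\{\infty\}$ whose interior carries no mass of $\nu^+$. If $q\ge0$ and $\int d\nu(s)/(q+s)=0$, then every profile satisfies*

$$\int F\,d\nu\le\int C(q/s)\,d\nu(s).$$

*Proof.* In the variable $t$, let $\ell$ be the chord of $D=F-C(q/\cdot)$ over $I$, or a supporting line if $I$ is a point. By Lemma 1, $D\ge\ell$ on $I$ and $D\le\ell$ outside its interior. Thus $\int D\,d\nu\le\int\ell\,d\nu=0$. ∎

### B. Converse in Proposition 1

We may assume that the noise variances are distinct. Ties are handled by lowering the variances slightly and passing to a convergent sequence of configurations. By time-sharing and compactness, we may also assume that all rates are positive. For a code of small error probability, we subtract the vanishing Fano terms from the rates and keep the same symbols. Compactness restores them in the limit.

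**Information inequalities:** Let $\Omega$ consist of the common randomness and the messages of the receivers $k<0$. Lemma 2 gives outer powers $\pi_k$, $k<0$, and a remaining power $P'$. They satisfy $b_k\le T_k$ for $k<0$, however $P'$ is later divided, and the profile given $\Omega$ is at most $C(P'/s)$ for $s\le s_0$.

Put $\mathsf U_k=W_k^b$. Put $\mathsf V_k=W_k^c$ for $k<J$, and $\mathsf V_J=(W_J^c,W_0)$. Let $F_{i,j}$ be the profile given $(\Omega,\mathsf U^i,\mathsf V^j)$. These profiles are nonincreasing in both indices, and Fano's inequality gives

$$\begin{aligned}
a&\le(F_{0,J-1}-F_{0,J})(s_0),\\
b_k&\le(F_{k-1,k}-F_{k,k})(s_k),\\
c_k+a\,\mathbf 1\{k=J\}&\le(F_{k-1,k-1}-F_{k-1,k})(s_k).
\end{aligned}\tag{9}$$

For the last inequality with $k=J$, the conditioning and the decoded $W_J^c$ contain all the side information of receiver $0$. Receiver $J$ can therefore degrade its output and decode $W_0$.

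For $1\le i<j\le J$ and every $s$, independence of the messages gives

$$\begin{aligned}
\square_{i,j}F(s)&:=(F_{i-1,j}+F_{i,j-1}-F_{i-1,j-1}-F_{i,j})(s)\\
&=\tfrac1nI(\mathsf U_i;\mathsf V_j\mid Y(s),\Omega,\mathsf U^{i-1},\mathsf V^{j-1})\ge0.
\end{aligned}\tag{10}$$

**A weighted sum:** Consider any tunings and any weights satisfying

$$\lambda\in[0,1],\qquad w_1=1-\lambda,\qquad w_{k+1}\in[0,w_k],\qquad v_k\in[w_k,v_{k-1}],\tag{11}$$

with $v_0=1$ and $w_{J+1}=0$. For $i\le j$, set

$$\kappa_{i,j}=\min\{v_i,\lambda\}-\min\{w_j,\lambda\}\ge0.$$

Define

$$\begin{aligned}
\Lambda(F)={}&\sum_{j=1}^J\kappa_{0,j}(F_{0,j-1}-F_{0,j})(s_0)+\sum_{1\le i<j\le J}\kappa_{i,j}\,\square_{i,j}F(s_{i,j})\\
&+\sum_{k=1}^J\big[w_k(F_{k-1,k-1}-F_{k-1,k})+v_k(F_{k-1,k}-F_{k,k})\big](s_k).
\end{aligned}$$

Since $\kappa_{0,J}+w_J\ge\lambda$, (9) and (10) imply

$$\lambda a+\sum_{k=1}^J(v_kb_k+w_kc_k)\le\Lambda(F).\tag{12}$$

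Let $\mu_{i,j}=\kappa_{i,j}\langle s_{i,j}\rangle$ for $0\le i<j\le J+1$, and $\mu_{k,k}=(v_k-w_k)\langle s_k\rangle$. Collecting the terms of each profile gives $\Lambda(F)=\sum_{i\le j}\int F_{i,j}\,d\nu_{i,j}$, where

$$\begin{aligned}
\nu_{i-1,j}&=\mu_{i,j}+\mu_{i-1,j+1}-\mu_{i-1,j}-\mu_{i,j+1},&&1\le i\le j\le J,\\
\nu_{k,k}&=w_{k+1}\langle s_{k+1}\rangle+\mu_{k,k+1}-v_k\langle s_k\rangle,&&1\le k<J,\\
\nu_{0,0}&=w_1\langle s_1\rangle+\mu_{0,1},\qquad \nu_{J,J}=-v_J\langle s_J\rangle.
\end{aligned}$$

Given powers $\pi_k,\alpha_k,\beta_k$, $k\in[J]$, that sum to $P'$, put $\tilde q_k=q_{k,k}+\sum_{l>k}\pi_l$ and

$$e_{i,j}=\int\frac{d\nu_{i-1,j}(s)}{q_{i-1,j}+s},\qquad g_k=\int\frac{d\nu_{k,k}(s)}{\tilde q_k+s}.$$

**Lemma 4.** *For any positive $a,b_k,c_k$, there are weights, tunings, powers satisfying (1), and nonnegative splittings $T_k=T_k^b+T_k^c$ with the following properties.*

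*(i) $e_{i,j}=0$ for $1\le i\le j\le J$, and $g_k=0$ for $1\le k<J$.*

*(ii) For $k\in[J]$, $v_k\ge\lambda$ implies $v_k=w_k$.*

*(iii) If $\alpha_k>0$, then $w_k\le\lambda$. If $\beta_k>0$, then $v_k\le\lambda$. If $\pi_k>0$, then $v_k\ge\lambda$.*

*(iv) Define the deficits*

$$\Delta a=a-\sum_jA_j,\qquad \Delta b_k=b_k-B_k-T_k^b,\qquad \Delta c_k=c_k-G_k-T_k^c.$$

*If any deficit is positive, then $\lambda\Delta a+\sum_k(v_k\Delta b_k+w_k\Delta c_k)>0$.*

*Proof.* See the Appendix. ∎

**Comparison with the configuration:** Use the parameters of Lemma 4. Let $\tilde L$ be the array $L$ with each $L_{k,k}(s)$ replaced by $C(\tilde q_k/s)$. We claim that $\int F_{i,j}\,d\nu_{i,j}\le\int\tilde L_{i,j}\,d\nu_{i,j}$ for all $i\le j$.

- For $\nu_{i-1,j}$, (ii) shows that $\mu_{i,j}$ has mass $\kappa_{i,j}$ even when $i=j$, so the total mass is zero. Both negative atoms lie between $s_{i,j}$ and $s_{i-1,j+1}$. Lemma 3 applies by (i).
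- For $\nu_{k,k}$ with $0<k<J$, add the nonnegative mass $v_k-w_{k+1}-\kappa_{k,k+1}$ at $\infty$, which changes none of the integrals. Lemma 3 applies with $I=\{s_k\}$.
- For $\nu_{0,0}$, use $F_{0,0}(s)\le C(P'/s)$ and $\tilde q_0=P'$. For $\nu_{J,J}$, use $F_{J,J}\ge0$ and $\tilde q_J=0$.

Thus $\Lambda(F)\le\Lambda(\tilde L)$, and it remains to evaluate the right side.

By (iii), $\kappa_{0,j}=\lambda-w_j$ whenever $A_j\ne0$, and $\kappa_{i,j}=v_i-w_j$ whenever $\psi_{i,j}\ne0$. Equations (3) and (4) therefore give

$$\Lambda(L)=\lambda\sum_jA_j+\sum_k(v_kB_k+w_kG_k).$$

If $\pi_1=\dots=\pi_J=0$, then $\tilde L=L$. Otherwise, let $r$ be the largest index with $\pi_r>0$. By (ii) and (iii), $v_k=w_k\ge\lambda$ for $k\in[r]$. For $k<r$ we then have $\mu_{k,k+1}=0$, and (1) gives $q_{k,k}=q_{0,0}$. Writing $D_k=\tilde L_{k,k}-L_{k,k}$, which vanishes for $k\ge r$, we get

$$\Lambda(\tilde L)-\Lambda(L)=\sum_{k=1}^rw_k(D_{k-1}-D_k)(s_k)=\sum_{k=1}^rw_kT_k=\sum_{k=1}^J(v_kT_k^b+w_kT_k^c).$$

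In both cases, (12) shows that the weighted sum of the deficits is nonpositive. By (iv), no deficit is positive. This proves Proposition 1. ∎

### C. Converse in Theorem 1

Take a sequence of codes with vanishing error probability, and a demand with distinct files. Let $W_0$ be the uncached part of the request of user $u$. For $k>0$, let $W_k^c$ and $W_k^b$ be the parts of the request of receiver $k$ that user $u$ does and does not store. Reveal all bits outside the messages as common randomness.

Along a subsequence, the rates of these messages converge for every such demand. Each limit lies in the region of Proposition 1, and by convexity so does their average. A uniformly chosen file has at most $nm$ cached bits on average. The averaged rates therefore satisfy

$$a\ge R_u-m,\qquad b_k\ge R_{u+k}-m,\qquad b_k+c_k\ge R_{u+k},\quad k\in[J],$$

and $b_k\ge R_{u+k}$ for $k<0$. This gives (6). ∎

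## VI. Proof of Theorem 2

### A. Achievability in part (a)

User 1 stores $nm$ bits of the first layer of each file. For each $k\ge2$, reserve a fraction $m/\delta_k$ of the block. These fractions sum to at most one when $m\le m_{\rm D}$.

Throughout the block, a codeword of power $P-Q_1$ carries data for user 1 at rate $\rho_1$. In the fraction reserved for user $k$, it also carries, at rate $\delta_k$, bits that user $k$ requests and user 1 stores. User 1 decodes it using its cache. User $k$ decodes it by the definition of $\delta_k$.

For $i=2,\dots,K$, a layer of power $Q_{i-1}-Q_i$ is dirty paper coded for user $i$ against all earlier layers [10]. With the later layers treated as noise, it carries rate $\rho_i$. Every user $k$ obtains $\rho_k+m$ in total.

### B. The bound in part (a), and part (c)

Let $\omega_1=1$ and $\omega_{k+1}=\omega_k(Q_k+\sigma_{k+1}^2)/(Q_k+\sigma_k^2)$. These weights are positive and strictly decreasing. For $x_0\ge\dots\ge x_K\ge0$ and $y_k\in[x_k,x_0]$, define

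$$\Psi(x,y)=\sum_{k=1}^K\omega_k\,C\Big(\frac{x_{k-1}-x_k}{y_k+\sigma_k^2}\Big)-\frac{(x_0-P)\log_2e}{2(P+\sigma_1^2)}.$$

We use the marginal utility argument of [16]. When $y_k=x_k$, the $k$-th term is $\frac12\log_2e$ times the integral of $\omega_k/(z+\sigma_k^2)$ over $[x_k,x_{k-1}]$. Among these integrands and the constant $1/(P+\sigma_1^2)$, the $k$-th is strictly largest on $(Q_k,Q_{k-1})$, and the constant is strictly largest for $z>P$. Hence $\Psi$ has the unique maximizer $x_k=y_k=Q_k$, $x_0=P$, with value $\sum_k\omega_k\rho_k$. Also, $\Psi\to-\infty$ as $x_0\to\infty$.

Let $\hat W_k$ be the request of user $k$. From now on, all information quantities are averaged over demands with distinct files. Shearer's inequality for the conditional entropies of the files gives $I(\hat W^k;\Gamma^k)\le kH(\Gamma^k)/N$. Thus

$$\frac1nH(\hat W^k\mid\Gamma^k)\ge\sum_{i\le k}R_i-\frac kN\sum_{i\le k}M_i.\tag{13}$$

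For any code, apply Lemma 2 to each demand with $\Theta_k=(\Gamma_k,\hat W_k)$. By Fano's inequality and the bound on $\Psi$,

$$\frac1n\sum_k\omega_kH(\hat W_k\mid\Gamma^k,\hat W^{k-1})\le\sum_k\omega_k\rho_k+o(1).$$

The first $k$ entropies sum to at least $H(\hat W^k\mid\Gamma^k)$. Summation by parts and (13) yield

$$\sum_k\omega_k(R_k-m)+(\omega_1-\omega_2)\frac{M-M_1}N\le\sum_k\omega_k\rho_k+o(1).\tag{14}$$

This completes part (a).

By (14), codes approaching $\mathbf R^*$ must have $M_1\to M$. With uncoded placement, we can then reveal the bits stored by users $2,\dots,K$ to everyone, at a vanishing cost in rate. Section V-C now applies with $u=1$, and Theorem 1 gives the reverse implication. This proves part (c).

### C. Part (b)

Suppose that a sequence of Gaussian superposition schemes approaches $\mathbf R^*$. Choose a demand with distinct files and a channel use uniformly at random. Let $x_0$ be the total power, $y_k$ the power not decoded by user $k$, and $x_k$ the power decoded by none of the users $1,\dots,k$. Put

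$$\theta_k=\mathbb E\,C\Big(\frac{x_{k-1}-x_k}{y_k+\sigma_k^2}\Big).$$

Apply (5) with $\mathcal L=\mathcal D_k\setminus\bigcup_{i<k}\mathcal D_i$. The chain rule gives $\sum_{i\le k}\theta_i\ge H(\hat W^k\mid\Gamma^k)/n$. By (13) and $\mathbb Ex_0\le P$,

$$\mathbb E\Psi(x,y)\ge\sum_k\omega_k\rho_k-o(1).$$

Hence $x_0\to P$ and $x_k,y_k\to Q_k$ in probability. The logarithmic terms are uniformly integrable because $\mathbb Ex_0\le P$, so $\theta_1\to\rho_1$.

Put $\iota=I(\hat W_1;\Gamma_1)/n$. Since $R_1-\theta_1\le\iota\le M_1/N\le m$, we obtain $\iota\to m$ and $M_1\to M$.

Next take the users in the order $2,\dots,K,1$. Let $\Phi'$ be the packets decoded by at least one of the users $2,\dots,K$, and $\Phi''$ those decoded only by user 1. Write $\Gamma'=(\Gamma_2,\dots,\Gamma_K)$, $\hat W'=(\hat W_2,\dots,\hat W_K)$, and

$$\Sigma=\tfrac1n\big[H(\Phi'\mid\Gamma')+H(\Phi''\mid\Phi',\Gamma^K)\big].$$

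The power decoded by none of the users $2,\dots,k$ lies between $x_k$ and $y_k$, so it also tends to $Q_k$. In particular, the power of $\Phi''$ tends to zero. Applying (5) in the new order gives

$$\limsup\Sigma\le C\Big(\frac{P-Q_2}{Q_2+\sigma_2^2}\Big)+\sum_{k\ge3}\rho_k=\delta_2+\sum_k\rho_k.$$

On the other hand, $(\Phi',\Gamma')$ determines $\hat W'$, and $(\Phi',\Phi'',\Gamma^K)$ determines $\hat W_1$. Therefore

$$\begin{aligned}
\Sigma&\ge\tfrac1n\big[H(\hat W'\mid\Gamma')+H(\hat W_1\mid\hat W',\Gamma^K)\big]\\
&\ge\sum_kR_k-(M-M_1)-\tfrac1nI(\hat W^K;\Gamma^K)+\tfrac1nI(\hat W';\Gamma^K)\\
&\ge\sum_kR_k-(M-M_1)-Km+(K-1)\iota.
\end{aligned}$$

The last step uses Shearer's inequality and the fact that $\hat W'$ contains the first layers of $K-1$ independent files. The final expression tends to $\sum_k\rho_k+(K-1)m$. Comparing the two bounds gives $m\le m_{\rm S}$. ∎

## VII. Conclusions

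We have determined the capacity region of the multi-layer Gaussian BC with $N\ge K$ and one uncoded cache, for any number of users. Dirty paper precoders tuned to an ordered array of virtual noise levels achieve it, and the same array supplies the converse. With three or more users of distinct strengths, DPC also achieves boundary points of $\mathcal C(P,M)$ that Gaussian superposition schemes cannot reach. Our results do not determine the whole region with several caches, or whether coded placement can enlarge the region of Theorem 1.

## Appendix: Proof of Lemma 4

**A fixed point:** Let $(p_k^c,p_k^b)_{k\in[J]}$ range over the simplex of nonnegative vectors with sum $P'$, and let $f_k^c,f_k^b\in[0,1]$. Put

$$\alpha_k=(1-f_k^c)p_k^c,\qquad \beta_k=(1-f_k^b)p_k^b,\qquad \pi_k=f_k^cp_k^c+f_k^bp_k^b.$$

We do not yet impose (1), as (2) and (4) make sense without it. Split $T_k$ by

$$T_k^b=C\Big(\frac{f_k^bp_k^b}{s_k+q_{0,0}+\sum_{l>k}\pi_l}\Big),\qquad T_k^c=T_k-T_k^b.$$

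The weights range over (11). The tunings range over

$$s_{i,j}\in\big[s_i,\ \min\{s_{i-1,j},s_{i,j+1}\}\big].$$

In a suitable order, each scalar variable lies in a nonempty compact interval whose endpoints depend continuously on earlier variables. Represent it by its relative position in that interval, and assign it a continuous *drive*:

| Variable | Drive |
|---|---|
| $s_{i,j}$, $i<j$ | $e_{i,j}$ |
| $v_i$ | $-\sum_{j\ge i}e_{i,j}$ |
| $w_{k+1}$, $1\le k<J$ | $-g_k$ |
| $f_k^c$ | $w_k-\lambda$ |
| $f_k^b$ | $v_k-\lambda$ |
| $\lambda$ | $\Delta a-\Delta c_J$ |

Give $p_k^b$ the *score* $\Delta b_k$, and $p_k^c$ the score $\Delta c_k$, except that $p_J^c$ has the score $\max\{\Delta a,\Delta c_J\}$.

Add each drive to its relative position and clip the result to $[0,1]$. Add the score vector to $p$ and project onto the simplex. This continuous map has a fixed point by Brouwer's theorem. At that point:

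- A variable with positive drive is at its upper endpoint.
- A variable with negative drive is at its lower endpoint.
- Every positive coordinate of $p$ has the largest score.

We verify (i)–(iv) there. In any formula for $e_{i,j}$ or $g_k$, we write $\varphi(s)$ for the decreasing integrand that defines it.

**Observation 1:** *Suppose that $\mu_{i,j}$ has mass $\kappa_{i,j}$. If $\kappa_{i,j}=0$ or $s_{i,j}=\min\{s_{i-1,j},s_{i,j+1}\}$, then $e_{i,j}\le0$.*

Indeed, put $\chi=\varphi-\varphi(s_{i-1,j+1})$. Since $\nu_{i-1,j}$ has total mass zero,

$$e_{i,j}=\kappa_{i,j}\chi(s_{i,j})-\kappa_{i-1,j}\chi(s_{i-1,j})-\kappa_{i,j+1}\chi(s_{i,j+1}).$$

All three values of $\chi$ are nonnegative, and $\kappa_{i,j}$ is at most each of the other two coefficients. This proves the observation.

For $i<j$, a positive $e_{i,j}$ would put $s_{i,j}$ at its upper endpoint. Hence

$$e_{i,j}\le0\qquad\text{for }i<j.\tag{15}$$

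**Observation 2:** *If $\min\{v_i,\lambda\}=\min\{v_{i-1},\lambda\}$, then $e_{i,j}=0$ for $j>i$. Moreover, $e_{i,i}\ge0$, with equality only if $v_i=w_i$.*

In this case $\kappa_{i,j}=\kappa_{i-1,j}$, and $\mu_{i,J+1}=\mu_{i-1,J+1}$. If $\mu_{i,j+1}=\mu_{i-1,j+1}$ for some $j>i$, then

$$e_{i,j}=\kappa_{i,j}\big(\varphi(s_{i,j})-\varphi(s_{i-1,j})\big)\ge0.$$

By (15), $e_{i,j}=0$ and $\mu_{i,j}=\mu_{i-1,j}$. Downward induction on $j$ leaves

$$e_{i,i}=(v_i-w_i)\varphi(s_i)-\kappa_{i,i}\varphi(s_{i-1,i}).$$

The observation follows from $\kappa_{i,i}\le v_i-w_i$ and $s_i<s_{i-1}\le s_{i-1,i}$.

**The equations $e_{i,j}=0$, and (ii):** If $\sum_{j\ge i}e_{i,j}<0$, then $v_i=v_{i-1}$, contradicting Observation 2. If the sum is positive, then $v_i=w_i$, contradicting Observation 1 and (15). So the sum is zero.

Suppose that $e_{i,j}<0$ for some $j>i$. Observation 2 forces $v_i<\lambda$, so $\mu_{i,i}$ has mass $\kappa_{i,i}$. The negative drive gives $s_{i,j}=s_i$, and hence $s_{i,i+1}=s_i$. Observation 1 then gives $e_{i,i}\le0$, which makes the sum negative. This contradiction shows that every $e_{i,j}$ vanishes.

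If $v_i\ge\lambda$, Observation 2 applies and gives $v_i=w_i$. This is (ii).

**The equations $g_k=0$:** If $g_k>0$, then $w_{k+1}=0$. But then

$$g_k=\kappa_{k,k+1}\varphi(s_{k,k+1})-v_k\varphi(s_k)\le0.$$

If $g_k<0$, then $w_{k+1}=w_k$. The measures $\mu_{i,k}$ and $\mu_{i,k+1}$ then have equal masses for $i\le k$, and coincide for $i=0$. The equations $e_{1,k}=\dots=e_{k,k}=0$ show successively that they coincide for all $i\le k$. Hence $\mu_{k,k+1}=(v_k-w_k)\langle s_k\rangle$, and

$$g_k=w_k\big(\varphi(s_{k+1})-\varphi(s_k)\big)\ge0.$$

Both cases are contradictory, which proves (i).

**Property (iii) and condition (1):** Property (iii) follows from the drives of $f_k^c,f_k^b$ and from $v_k\ge w_k$.

If $\pi_1=\dots=\pi_J=0$, then (1) holds with $r=1$. Otherwise, let $r$ be the largest index with $\pi_r>0$. Then $v_k=w_k\ge\lambda$ for $k\in[r]$, and in particular $w_1\ge\frac12$. For $1\le k<r$, the equation $g_k=0$ reads

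$$\frac{w_k}{\tilde q_k+s_k}=\frac{w_{k+1}}{\tilde q_k+s_{k+1}}.$$

So these weights are positive, and $v_k=w_k>w_{k+1}\ge\lambda$. It follows that $f_k^c=f_k^b=1$, and hence $\alpha_k=\beta_k=0$, for $k<r$.

**Property (iv):** If some deficit is positive, the largest score is positive. Every positive coordinate of $p$ has that score. A zero coordinate also has a positive score: $p_k^b=0$ gives $\Delta b_k=b_k>0$, and $p_k^c=0$ gives $\Delta c_k=c_k>0$.

Thus all deficits are positive, except possibly the strictly smaller of $\Delta a$ and $\Delta c_J$. If $\Delta a<\Delta c_J$, then $\lambda=0$. If $\Delta c_J<\Delta a$, then $\lambda=1$ and $w_J=0$. So every deficit with a positive weight is positive. Since $\lambda+w_1=1$, the weighted sum is positive. ∎
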